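\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}\newcommand{\YY}{\mathbb Y}\newcommand{\UU}{\mathbb U}
\newcommand{\cF}{\mathcal F}\newcommand{\cU}{\mathcal U}\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}\newcommand{\cS}{\mathcal S}
\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\bm\Lambda}\newcommand{\bpsi}{\bm\psi}
\newcommand{\dW}{\,d\mathbf W}
\newcommand{\sq}{\mathsf q}\newcommand{\sr}{\mathsf r}\newcommand{\fm}{\mathfrak m}
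\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\large\bf A short proof of the feedback theorem for mean-field linear quadratic control with jumps and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the feedback representation of Y.~Tang and J.~Xiong for mean-field linear quadratic control with Brownian and Poisson noise. The coefficients are bounded and random, the weights are nonnegative, and the control weight is uniformly positive. The jump intensity is $\sigma$-finite and the filtration has the martingale representation property. The equation for the optimal means is read on the attainable means, a restriction shown to be necessary. The Lagrange multiplier is obtained by inverting a Volterra equation, so neither a dual problem nor a mean-field backward equation is needed. The stochastic Riccati equation is solved within the proof, by restarting the optimality system before its state matrix can become singular.

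\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,(\cF_t)_{t\le T},\PP)$ with the usual conditions. It carries a real Brownian motion $W$ and an independent Poisson random measure $\pi$ with compensator $dt\,\nu(dz)$, where $\nu$ is $\sigma$-finite on a measurable space $U_0$. Put $\tilde\pi=\pi-dt\,\nu(dz)$ and denote expectations by bars. Given $x\in\RR^n$, the state obeys
\begin{equation}\label{state}
\begin{aligned}
dX={}&(AX+A_1\bar X+Bu+B_1\bar u)\,dt+(CX+C_1\bar X+Du+D_1\bar u)\,dW\\
&+\int_{U_0}(\alpha X+\alpha_1\bar X+\beta u+\beta_1\bar u)\,\tilde\pi(dt,dz),\qquad X(0)=x.
\end{aligned}
\end{equation}
Controls range over the Hilbert space $\cU_{ad}$ of predictable $\RR^m$-valued processes with $\EE\int_0^T|u|^2dt<\infty$. The cost is
\begin{equation}\label{cost}
J(u)=\EE\Big\{\ip{GX(T)}{X(T)}+\int_0^T\big(\ip{QX}{X}+\ip{Q_1\bar X}{\bar X}+\ip{Ru}{u}+\ip{R_1\bar u}{\bar u}\big)dt\Big\}.
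\end{equation}
All coefficients and weights are bounded and may be random. The weights are nonnegative and $R$ is uniformly positive.

\medskip\noindent\textbf{Problem (MF-SLQ).} Minimize $J$ over $\cU_{ad}$.
\medskip

Without mean-field terms, the problem leads to the stochastic Riccati equation of Bismut \cite{Bis}. For Brownian noise, S.~Tang \cite{T03} solved that equation as $P=\YY\XX^{-1}$, where $\XX$ and $\YY$ are the state and adjoint matrices of the optimality system; see also \cite{SXY}. Kohlmann and Tang \cite{KT} treated non-homogeneous terms. With jumps, Meng \cite{Meng} solved a special case. Zhang, Dong and Meng \cite{ZDM} solved the general equation for finite $\nu$, using dynamic programming, the Doob--Meyer decomposition and inverse flows between successive jumps. Ding, Wen, Xiong and Zhang \cite{DWXZ} allow indefinite weights, again for finite $\nu$. Their Example 1.2 shows that a jump can make $\XX$ singular.

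Yong \cite{Yong} solved the Brownian mean-field problem with deterministic coefficients. For random coefficients, Xiong and Xu \cite{XX} froze the mean of the state and enforced it by an extended Lagrange multiplier. Y.~Tang and Xiong \cite{TX} extended this method to \eqref{state}. Two later papers concern Brownian noise. Shao, Xu and Zhang \cite{SXZ} treat a terminal mean-field cost by Lagrange duality, and Wei and Yong \cite{WY} obtain a different kind of feedback from operator-valued Riccati equations under structural conditions.

We reprove the main theorem of \cite{TX}, which is Theorem 3.6 there. That paper develops three maximum principles, for the mean-field, relaxed and dual problems. It also invokes a convex duality theorem and takes the Riccati solution from \cite{ZDM}. Our proof uses one maximum principle, without mean-field terms, and quotes only standard stochastic calculus. There are three simplifications.
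\begin{enumerate}
\item The multiplier is given by the formula \eqref{ell}, which replaces the dual problem. The formula also proves that a multiplier exists, which does not follow from the absence of a duality gap.
\item The Riccati solution is $\YY\XX^{-1}$, restarted whenever $\XX$ leaves a ball around the identity. One energy estimate shows that there are finitely many restarts. The jump times play no role, so $\nu$ may be infinite, as the statement in \cite{TX} allows.
\item One change of variables, \eqref{id1}--\eqref{id2}, gives the Riccati equation, the linear backward equation and the feedback law. Uniqueness for both backward equations comes from the integration by parts already used for the maximum principle.
\end{enumerate}

Several ingredients are borrowed. The relaxed problem is that of \cite{XX,TX}, and the definition $\phi=Y-PX$ is used in \cite{TX}. The quotient $\YY\XX^{-1}$ is from \cite{T03}. Inverting a flow on successive stochastic intervals, and the positivity argument for \eqref{Pi}, appear in \cite{ZDM}. The estimates \eqref{energy} and \eqref{cake} are standard arguments of BMO type. Formula \eqref{ell} is an instance of the classical multiplier rule for a surjective constraint \cite{Lue}.

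We make two points of the statement in \cite{TX} explicit. The filtration must have the martingale representation property, and the equation for the optimal means must be read on the attainable means. Remark \ref{rem} shows that the statement fails otherwise.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 solve the relaxed problem, and Section 6 proves the main theorem. The letter $K$ denotes a finite deterministic constant that may change between occurrences.

\section{Preliminaries}

We treat the two noises together. Add a point $\circ$ to $U_0$ and set $\mu=\delta_\circ+\nu$. For a function $h$ on $\{\circ\}\cup U_0$, write
\[
\mu[h]=\int h\,d\mu,\qquad \|h\|^2=\mu[|h|^2],\qquad
h\dW=h(\circ)\,dW+\int_{U_0}h(z)\,\tilde\pi(dt,dz).
\]
Matrices carry the Frobenius norm. In drifts and integrands, c\`adl\`ag processes are evaluated at $t-$, and identities hold almost everywhere. Stopping times take values in $[0,T]$. We write $S^2$ for the adapted c\`adl\`ag processes with $\EE\sup_t|X(t)|^2<\infty$. We write $L^2$ for the predictable processes that are square integrable under $dt\,d\PP$, or under $dt\,d\mu\,d\PP$ if they depend on $z$.

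An \emph{It\^o process} is a process with $d\xi=\dot\xi\,dt+h\dW$, where the \emph{drift} $\dot\xi$ and the \emph{noise coefficient} $h$ are predictable and $\int_0^T(|\dot\xi|+\|h\|^2)dt<\infty$ a.s. We assume throughout:
\begin{itemize}
\item[(A0)] Every locally square integrable martingale is an It\^o process with zero drift.
\end{itemize}
This holds for the augmented filtration generated by $W$ and $\pi$.

Let $\xi,\eta$ be It\^o processes with noise coefficients $h,k$. By the product rule,
\begin{equation}\label{prod}
\xi\eta-\int\big(\dot\xi\eta+\xi\dot\eta+\mu[hk]\big)dt\quad\text{is a local martingale.}
\end{equation}
If $h$ is bounded on $U_0$, then $\xi\eta$ is an It\^o process with noise coefficient $h\eta+(\xi+1_{U_0}h)k$.

We use three facts from \cite[I.4.24, I.3.16, I.4.49]{JS}. A bounded semimartingale is the sum of a locally bounded local martingale and a predictable process of finite variation. A predictable local martingale of finite variation is constant. If $V$ is predictable of finite variation and $X$ is a semimartingale, then $d(VX)=dV\,X(t-)+V(t)\,dX$.

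\begin{theorem}\label{sde}
Let $\mathsf a,\mathsf c,f,g$ be predictable, with $\int_0^T(|\mathsf a|+|f|+\|\mathsf c\|^2+\|g\|^2)dt<\infty$ a.s. For a stopping time $\tau$ and $\xi\in\RR^n$, the equation
\[
dX=(\mathsf aX+f)\,dt+(\mathsf cX+g)\dW,\qquad X(\tau)=\xi,
\]
has a unique adapted c\`adl\`ag solution on $[\tau,T]$. If $|\mathsf a|$ and $\|\mathsf c\|$ are bounded, then
\[
\EE\Big[\sup_{\tau\le s\le T}|X(s)|^2\,\Big|\,\cF_\tau\Big]\le K|\xi|^2+K\,\EE\Big[\int_\tau^T(|f|^2+\|g\|^2)ds\,\Big|\,\cF_\tau\Big],
\]
where $K$ depends only on these bounds and on an upper bound for $T$.
\end{theorem}

\begin{theorem}\label{bsde}
Let $\mathsf a,\mathsf c$ be predictable with $|\mathsf a|$ and $\|\mathsf c\|$ bounded. Let $f\in L^2$, and let $\zeta$ be square integrable and $\cF_T$-measurable. Then
\[
dY=-(\mathsf a^\top Y+\mu[\mathsf c^\top Z]+f)\,dt+Z\dW,\qquad Y(T)=\zeta,
\]
has a unique solution $(Y,Z)\in S^2\times L^2$.
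\end{theorem}

Theorem \ref{sde} is the linear case of \cite[Chapter V, Theorem 7]{Pro}, together with the usual estimate from the inequalities of Doob and Gronwall. Theorem \ref{bsde} is the linear case of the existence theorem for Lipschitz backward equations \cite{TL,BBP}, whose contraction proof uses the filtration only through (A0).

\section{Main results}

The following hypotheses are implied by (A1)--(A3) of \cite{TX}, after taking predictable versions.
\begin{itemize}
\item[(A1)] $A,A_1,C,C_1$ (of size $n\times n$) and $B,B_1,D,D_1$ (of size $n\times m$) are bounded and predictable.
\item[(A2)] $\alpha,\alpha_1$ (of size $n\times n$) and $\beta,\beta_1$ (of size $n\times m$) are bounded and predictable, and their $L^2(\nu)$ norms are bounded in $(t,\omega)$.
\item[(A3)] $Q,Q_1,R,R_1$ are predictable and $G$ is $\cF_T$-measurable. All five are bounded, symmetric and nonnegative, and $R\ge\delta I$ for some $\delta>0$.
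\end{itemize}
Let $\bC,\bC_1,\bD,\bD_1$ equal $C,C_1,D,D_1$ at $\circ$ and $\alpha,\alpha_1,\beta,\beta_1$ on $U_0$. Put $L=\operatorname{diag}(Q_1,R_1)$, and let $\HH=L^2(0,T;\RR^{n+m})$, a space of deterministic functions.

We first replace the means in \eqref{state} by $v=(a,b)\in\HH$. With $f=A_1a+B_1b$ and $g=\bC_1a+\bD_1b$, the state equation becomes
\begin{equation}\label{frozen}
dX=(AX+Bu+f)\,dt+(\bC X+\bD u+g)\dW.
\end{equation}
For its solution with $X(0)=x$ and a multiplier $\ell=(\lambda,\gamma)\in\HH$, set
\[
\hat J(u,v,\ell)=\EE\Big\{\ip{GX(T)}{X(T)}+\int_0^T\big(\ip{QX}{X}+\ip{Ru}{u}+\ip{Lv}{v}\big)dt\Big\}+2\ip{\ell}{(\bar X,\bar u)-v}_\HH.
\]

\noindent\textbf{Problem (Sub).} Given $v,\ell\in\HH$, minimize $\hat J(\cdot,v,\ell)$ over $\cU_{ad}$.
\medskip

For an $\RR^n$-valued It\^o process $Y$ with noise coefficient $Z$, define
\[
\sq(Y)=-\dot Y-A^\top Y-\mu[\bC^\top Z],\qquad \sr(Y)=-B^\top Y-\mu[\bD^\top Z].
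\]

\begin{lemma}\label{mp}
Under (A0)--(A3), Problem (Sub) has a unique optimal pair $(X,u)=(X_{v,\ell},u_{v,\ell})$, and it is linear in $(x,v,\ell)$. There is an It\^o process $Y\in S^2$, with noise coefficient $Z\in L^2$, such that
\begin{equation}\label{os}
\sq(Y)=QX+\lambda,\qquad \sr(Y)=Ru+\gamma,\qquad Y(T)=GX(T).
\end{equation}
\end{lemma}

Thus $(\bar X_{v,\ell},\bar u_{v,\ell})=\cL_0x+\cL_1v+\cL_2\ell$ for linear maps $\cL_i$ into $\HH$. In this block notation, the two multiplier equations of \cite{TX} are
\begin{equation}\label{mult}
\cL_0x+\cL_1v+\cL_2\ell=v.
\end{equation}

Next let $P$ be a symmetric $n\times n$ It\^o process with $0\le P\le KI$ and noise coefficient $\bL$. Then
\begin{equation}\label{Pi}
\Pi:=P(t-)+1_{U_0}\bL\quad\text{satisfies}\quad 0\le\Pi\le KI.
\end{equation}
Indeed, $\Pi(t,z)=P(t)$ at every atom $(t,z)$ of $\pi$. The predictable set where the bounds fail therefore carries no atom, so it is null for the compensator. Given also an $\RR^n$-valued It\^o process $\phi$ with noise coefficient $\bpsi$, put
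\begin{align*}
\Theta&=-R-\mu[\bD^\top\Pi\bD],\\
N&=B^\top P+\mu[\bD^\top(\bL+\Pi\bC)],\\
M&=B^\top\phi+\mu[\bD^\top(\bpsi+\Pi g)]+\gamma,\\
F&=A^\top P+PA+Q+\mu[\bC^\top\bL+\bL\bC+\bC^\top\Pi\bC]+N^\top\Theta^{-1}N,\\
\Phi&=A^\top\phi+Pf+\lambda+\mu[\bC^\top(\bpsi+\Pi g)+\bL g]+N^\top\Theta^{-1}M.
\end{align*}
These are well defined, because \eqref{Pi} gives
\begin{equation}\label{gain}
\Theta\le-\delta I,\qquad |\Theta^{-1}N|\le K(1+\|\bL\|).
\end{equation}
The Riccati equation and the linear backward equation are
\begin{align}
dP&=-F\,dt+\bL\dW,& P(T)&=G,\label{ric}\\
d\phi&=-\Phi\,dt+\bpsi\dW,& \phi(T)&=0.\label{lin}
\end{align}
Splitting $\bL=(\Lambda,\Gamma)$ and $\bpsi=(\psi,\theta)$ into their values at $\circ$ and on $U_0$ gives the quantities $\Theta,N,M$ and the two equations derived in \cite[Section 5.1]{TX}.

\begin{lemma}\label{lric}
Under (A0)--(A3), equation \eqref{ric} has exactly one solution among bounded, symmetric, nonnegative It\^o processes. There is a constant $K$ such that, for every stopping time $\sigma$,
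\begin{equation}\label{bmo}
\EE\Big[\int_\sigma^T\|\bL\|^2dt\,\Big|\,\cF_\sigma\Big]\le K.
\end{equation}
\end{lemma}

\begin{lemma}\label{llin}
Assume (A0)--(A3), let $P$ be this solution, and let $v,\ell\in\HH$. Equation \eqref{lin} has exactly one solution among It\^o processes in $S^2$, and $\bpsi\in L^2$. The optimal pair of Problem (Sub) satisfies
\begin{equation}\label{fb}
u=\Theta^{-1}(NX+M),
\end{equation}
and $X_{v,\ell}$ is the unique solution with $X(0)=x$ of
\begin{equation}\label{closed}
dX=\big(AX+B\Theta^{-1}(NX+M)+f\big)dt+\big(\bC X+\bD\Theta^{-1}(NX+M)+g\big)\dW.
\end{equation}
\end{lemma}

It remains to select $v$. Let $\VV_x\subset\HH$ be the set of \emph{attainable means}, that is, of pairs $(\bar X,\bar u)$ with $u\in\cU_{ad}$ and $X\in S^2$ solving \eqref{state}.

\medskip\noindent\textbf{Problem 1.} Given $v\in\VV_x$, minimize $J(u)$ subject to $(\bar X,\bar u)=v$.
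\medskip

We shall see that its solution $u^*_v$ and the corresponding state have the form
\begin{equation}\label{ops}
u_v^*=\cP_1x+\cT_1v,\qquad X=\cP_2x+\cT_2v,\qquad X(T)=\cP_3x+\cT_3v,
\end{equation}
with linear maps $\cP_i,\cT_i$. The equation for the optimal means is
\begin{equation}\label{normal}
(\cT_1^*R\cT_1+L+\cT_2^*Q\cT_2+\cT_3^*G\cT_3)v+(\cT_1^*R\cP_1+\cT_2^*Q\cP_2+\cT_3^*G\cP_3)x=0.
\end{equation}
It is an identity of linear forms in $w\in\VV_0$. Here $\cT_i^*y$ is the form $w\mapsto\ip{y}{\cT_iw}$, in the relevant $L^2$ inner product, and $Lv$ is the form $w\mapsto\EE\int_0^T\ip{Lv}{w}dt$.

\begin{theorem}\label{main}
Assume (A0)--(A3), and let $x\in\RR^n$.
\begin{itemize}
\item[(i)] Problem (MF-SLQ) has a unique optimal pair $(X^*,u^*)$. For each $v\in\VV_x$, Problem 1 has a unique solution, of the form \eqref{ops}.
\item[(ii)] Equation \eqref{normal} has exactly one solution in $\VV_x$, namely $v^*=(a^*,b^*)=(\bar X^*,\bar u^*)$.
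\item[(iii)] For $v=v^*$, equation \eqref{mult} has a solution $\ell=(\lambda,\gamma)\in\HH$.
\item[(iv)] Take any such $\ell$, and form $\phi$ and $M$ from $(v^*,\ell)$. Then $X^*$ is the unique solution of \eqref{closed} starting from $x$, and
\[
u^*=\Theta^{-1}NX^*+\Theta^{-1}M.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
Neither (A0) nor the restriction to attainable means can be dropped. Let $n=m=1$, let all coefficients of \eqref{state} vanish, and take $Q=R_1=0$ and $Q_1=R=1$.

First, \eqref{ric} then says that $\EE[G\,|\,\cF_t]$ is an It\^o process. Its solvability for every bounded $G\ge0$ therefore forces (A0).

Second, take $G=0$ and $x=1$. Then $u^*=0$ and $v^*=(1,0)$. However the maps in \eqref{ops} are chosen, the left side of \eqref{normal} at $v^*$ is $Lv^*=(1,0)$. This form vanishes on $\VV_0=\{(0,b)\}$, but not on $\HH$. Xiong and Xu \cite{XX} also restrict the frozen mean to attainable values.
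\end{remark}

\section{A maximum principle without mean-field terms}

Call $(X',u')$ a \emph{homogeneous pair} on $[\tau,T]$ if it satisfies \eqref{frozen} there with $v=0$. For such a pair and any It\^o process $Y$, the product rule \eqref{prod} shows that
\begin{equation}\label{dual}
\ip{Y}{X'}+\int_\tau^\cdot\big(\ip{\sq(Y)}{X'}+\ip{\sr(Y)}{u'}\big)dt\quad\text{is a local martingale on }[\tau,T].
\end{equation}
If $Y,X'\in S^2$ and the integrand is $dt\,d\PP$-integrable, this process has an integrable supremum. It is then a martingale.

\begin{proof}[The proof of Lemma \ref{mp}]
By Theorem \ref{sde}, the state is a bounded linear function of $(x,u,v)$ with values in $S^2$. Up to a term free of $u$, we therefore have $\hat J=\ip{\mathcal Au}{u}+2\ip{c}{u}$. Here $\mathcal A\ge\delta I$ is a fixed bounded self-adjoint operator on $\cU_{ad}$, and $c$ is linear in $(x,v,\ell)$. The unique minimizer is $u=-\mathcal A^{-1}c$.

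Theorem \ref{bsde} gives $(Y,Z)\in S^2\times L^2$ with $\sq(Y)=QX+\lambda$ and $Y(T)=GX(T)$. Let $(X',u')$ be a homogeneous pair with $X'(0)=0$ and $u'\in\cU_{ad}$. The derivative of $\hat J$ in the direction $u'$ vanishes, so \eqref{dual} gives
\begin{align*}
0&=\EE\Big\{\ip{GX(T)}{X'(T)}+\int_0^T\big(\ip{QX+\lambda}{X'}+\ip{Ru+\gamma}{u'}\big)dt\Big\}\\
&=\EE\int_0^T\ip{Ru+\gamma-\sr(Y)}{u'}\,dt.
\end{align*}
Since $u'$ is arbitrary, \eqref{os} follows.
\end{proof}

\section{Decoupling for fixed multipliers}

Let $P$ be any bounded, symmetric, nonnegative It\^o process, and let $\phi$ be any It\^o process. Suppose that $(X,u)$ satisfies \eqref{frozen}, and put $Y=PX+\phi$. By \eqref{Pi} and the product rule, $Y$ is an It\^o process with
\begin{equation}\label{YZ}
\begin{aligned}
Z&=\bL X+\Pi(\bC X+\bD u+g)+\bpsi,\\
\dot Y&=\dot PX+P(AX+Bu+f)+\mu[\bL(\bC X+\bD u+g)]+\dot\phi.
\end{aligned}
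\end{equation}
Substitute these into $\sr(Y)$ and $\sq(Y)$, and collect the terms in $X$ and $u$. Since $N^\top=PB+\mu[(\bL+\bC^\top\Pi)\bD]$, we obtain
\begin{align}
Ru+\gamma-\sr(Y)&=-\Theta\big(u-\Theta^{-1}(NX+M)\big),\label{id1}\\
QX+\lambda-\sq(Y)&=(\dot P+F)X+(\dot\phi+\Phi)+N^\top\big(u-\Theta^{-1}(NX+M)\big).\label{id2}
\end{align}
The computation is valid on any stochastic interval. Note that $M=0$ and $\Phi=0$ when $\phi$, $v$ and $\ell$ vanish.

\subsection{The Riccati equation}

\begin{proof}[The proof of Lemma \ref{lric}]
Take $v=\ell=0$ throughout. Call $(X,u,Y)\in S^2\times L^2\times S^2$ an \emph{extremal} on $[\tau,T]$ if it satisfies \eqref{frozen} and \eqref{os} there. Its restriction to $[\sigma,T]$ is an extremal for every stopping time $\sigma\ge\tau$.

\medskip\noindent\emph{Step 1: a matrix at each stopping time.}
Fix $\tau$ and multiply $A,B,\bC,\bD$ by $1_{(\tau,T]}$. Lemma \ref{mp}, applied with $x=e_1,\dots,e_n$, gives $n$ extremals on $[\tau,T]$. Take them as the columns of matrices $(\XX,\UU,\YY)$. Then $\XX(\tau)=I$, and we set $P_\tau=\YY(\tau)$. We claim that
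\begin{equation}\label{Ptau}
P_\tau=P_\tau^\top,\qquad 0\le P_\tau\le KI,\qquad Y(\tau)=P_\tau X(\tau)\ \text{ for every extremal on }[\tau,T],
\end{equation}
with $K$ independent of $\tau$.

On homogeneous pairs $p=(X,u)$ and $p'=(X',u')$ in $S^2\times L^2$, consider the symmetric nonnegative form
\[
\cB(p,p')=\EE\Big[\ip{GX(T)}{X'(T)}+\int_\tau^T\big(\ip{QX}{X'}+\ip{Ru}{u'}\big)dt\,\Big|\,\cF_\tau\Big].
\]
If $(p,Y)$ is an extremal, \eqref{dual} gives $\cB(p,p')=\ip{Y(\tau)}{X'(\tau)}$. For two extremals it follows that $\ip{Y(\tau)}{X'(\tau)}=\ip{X(\tau)}{Y'(\tau)}$. Taking both among the columns proves that $P_\tau$ is symmetric. Taking one among the columns then gives $Y(\tau)=P_\tau X(\tau)$.

For $\xi\in\RR^n$, let $p=(\XX\xi,\UU\xi)$, and let $p^0$ be the homogeneous pair with zero control that starts from $\xi$ at $\tau$. Then $\cB(p,p)=\cB(p,p^0)=\ip{P_\tau\xi}{\xi}$. Expanding $\cB(p-p^0,p-p^0)\ge0$ and using Theorem \ref{sde}, we get
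\[
0\le\ip{P_\tau\xi}{\xi}\le\cB(p^0,p^0)\le K|\xi|^2.
\]
This proves \eqref{Ptau}.

\medskip\noindent\emph{Step 2: restarting.}
Let $\tau_0=0$. Given $\tau_k$, let $(\XX_k,\UU_k,\YY_k)$ be the matrices of Step 1 for $\tau=\tau_k$, and define
\[
\tau_{k+1}=T\wedge\inf\{t\ge\tau_k:|\XX_k(t)-I|>\tfrac12\},\qquad
P=\YY_k\XX_k^{-1}\ \text{ on }[\tau_k,\tau_{k+1}).
\]
Set $P(T)=G$. By right continuity $\tau_{k+1}>\tau_k$ on $\{\tau_k<T\}$, while $P_{\tau_k}=G$ on $\{\tau_k=T\}$. Hence $P(\tau_k)=P_{\tau_k}$ for every $k$. Applying \eqref{Ptau} at $\tau_{k+1}$ gives
\begin{equation}\label{YPX}
\YY_k=P\XX_k\quad\text{on the closed interval }[\tau_k,\tau_{k+1}],
\end{equation}
even if $\XX_k(\tau_{k+1})$ is singular. Applying it at $t\vee\tau_k$, for rational $t$, gives $P(t)=P_{t\vee\tau_k}$ on $\{\tau_k\le t<\tau_{k+1}\}$. By right continuity, $P$ is symmetric and $0\le P\le KI$.

Let $h$ be a smooth map on matrices that agrees with inversion on $\{|y-I|\le\frac12\}$. For each $j$,
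\[
P(\cdot\wedge\tau_j)=\sum_{k<j}\YY_k\,h(\XX_k)\,1_{[\tau_k,\tau_{k+1})}+P_{\tau_j}1_{[\tau_j,T]}
\]
is a bounded semimartingale. By (A0), $dP=dV+\bL\dW$ on $[0,\tau_j]$, with $V$ predictable and of finite variation. These decompositions are unique, hence consistent in $j$.

Now write \eqref{YPX} as $V\XX_k=\YY_k-(P-V)\XX_k$. By the product rules of Section 2, the process
\[
\int 1_{(\tau_k,\tau_{k+1}]}\,dV\,\XX_k(t-)
\]
is a local martingale plus a $dt$-integral. It is also predictable and of finite variation, so the local martingale vanishes. Since $\XX_k(t-)$ has a bounded inverse on $(\tau_k,\tau_{k+1}]$, the process $V$ is absolutely continuous. Thus $P$ is an It\^o process on each $[0,\tau_j]$.

We may therefore apply \eqref{id1}--\eqref{id2}, with $\phi=0$, to the columns of \eqref{YPX}. The left sides vanish, so
\begin{equation}\label{Uk}
\UU_k=\Theta^{-1}N\XX_k,\qquad(\dot P+F)\XX_k=0\quad\text{on }(\tau_k,\tau_{k+1}).
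\end{equation}
Hence $\dot P=-F$ on each $[0,\tau_j]$.

\medskip\noindent\emph{Step 3: there are finitely many restarts.}
We have $\operatorname{tr}(PN^\top\Theta^{-1}N)\le0$, because $P\ge0$ and $\Theta<0$. The other terms of $F$ are bounded by $K(1+\|\bL\|)$. So the drift of $|P|^2$ satisfies
\[
\|\bL\|^2-2\operatorname{tr}(PF)\ge\tfrac12\|\bL\|^2-K.
\]
As $P$ is bounded, localization and Fatou's lemma give
\begin{equation}\label{energy}
\EE\Big[\int_{\sigma\wedge\tau_j}^{\tau_j}\|\bL\|^2dt\,\Big|\,\cF_\sigma\Big]\le K,
\end{equation}
uniformly in $j$ and in the stopping time $\sigma$.

On $\{\tau_{k+1}<T\}$ we have $|\XX_k(\tau_{k+1})-I|\ge\frac12$. The state equation, the It\^o isometry, \eqref{Uk} and \eqref{gain} yield
\begin{align*}
\tfrac14\PP(\tau_{k+1}<T)\le\EE|\XX_k(\tau_{k+1})-I|^2
&\le K\,\EE\int_{\tau_k}^{\tau_{k+1}}(|\XX_k|^2+|\UU_k|^2)\,dt\\
&\le K\,\EE\int_{\tau_k}^{\tau_{k+1}}(1+\|\bL\|^2)\,dt.
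\end{align*}
The right side is summable in $k$ by \eqref{energy}. By the Borel--Cantelli lemma, almost surely $\tau_k=T$ for all large $k$. So $P$ solves \eqref{ric} on $[0,T]$, and \eqref{energy} gives \eqref{bmo}.

\medskip\noindent\emph{Step 4: uniqueness.}
Let $P$ be any solution in the stated class, and fix $s\in[0,T]$ and $\xi\in\RR^n$. By \eqref{gain} and Theorem \ref{sde}, there is a homogeneous pair on $[s,T]$ with
\begin{equation}\label{test}
X'(s)=\xi,\qquad u'=\Theta^{-1}NX'.
\end{equation}
By \eqref{id1}--\eqref{id2}, the triple $(X',u',PX')$ satisfies \eqref{os}. Then \eqref{dual} shows that
\[
\ip{PX'}{X'}+\int_s^\cdot\big(\ip{QX'}{X'}+\ip{Ru'}{u'}\big)dt
\]
is a nonnegative local martingale, hence a supermartingale. It follows that $\delta\,\EE\int_s^T|u'|^2dt\le K|\xi|^2$, and so $X'\in S^2$ by Theorem \ref{sde}. The triple is therefore an extremal, and \eqref{Ptau} gives $P(s)\xi=P_s\xi$ a.s. This determines the c\`adl\`ag process $P$, and with it $\bL$.
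\end{proof}

\subsection{The linear backward equation and the feedback law}

\begin{proof}[The proof of Lemma \ref{llin}]
Take $(X,u,Y)$ from Lemma \ref{mp} and set $\phi=Y-PX$. This is an It\^o process in $S^2$ with $\phi(T)=0$. The left sides of \eqref{id1} and \eqref{id2} vanish. The first identity gives \eqref{fb}, and the second then gives \eqref{lin}. Consequently $X$ solves \eqref{closed}, and it is the only solution by Theorem \ref{sde}.

By \eqref{YZ} and \eqref{Pi}, to prove $\bpsi\in L^2$ it suffices to show that $\bL X\in L^2$. Let $\sigma_c=T\wedge\inf\{t:|X(t)|^2>c\}$. Writing $|X|^2=\int_0^\infty1_{\{|X|^2>c\}}dc$ and using \eqref{bmo}, we obtain
\begin{equation}\label{cake}
\begin{aligned}
\EE\int_0^T\|\bL\|^2|X|^2dt&\le\int_0^\infty\EE\Big[1_{\{\sigma_c<T\}}\int_{\sigma_c}^T\|\bL\|^2dt\Big]dc\\
&\le K\int_0^\infty\PP(\sigma_c<T)\,dc\le K\,\EE\sup_t|X(t)|^2<\infty.
\end{aligned}
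\end{equation}

For uniqueness, let $\eta\in S^2$ be the difference of two solutions of \eqref{lin}. Then $\eta(T)=0$ and $\sq(\eta)=-N^\top\Theta^{-1}\sr(\eta)$. Apply \eqref{dual} to $\eta$ and the pair \eqref{test}. The integrand vanishes, and $X'\in S^2$ by Step 4 above. So $\ip{\eta}{X'}$ is a martingale with terminal value zero. Thus $\ip{\eta(s)}{\xi}=0$ a.s.\ for all $s$ and $\xi$, and $\eta=0$.
\end{proof}

\section{The optimal means and their multiplier}

\begin{proof}[The proof of Theorem \ref{main}]
Let $X$ solve \eqref{frozen} with $X(0)=x$. By Theorem \ref{sde},
\[
(\bar X,\bar u)=\cS(x,u)+\cV v,\qquad |(\cV v)(t)|^2\le K\int_0^t|v(s)|^2ds,
\]
where $\cS$ and $\cV$ are bounded linear maps into $\HH$. Iterating the inequality gives $\|\cV^k\|^2\le(KT)^k/k!$ in operator norm. Hence $I-\cV$ has a bounded inverse.

A process in $S^2$ starting from $x$ solves \eqref{state} exactly when it solves \eqref{frozen} with $v=(\bar X,\bar u)$, that is, with
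\[
v=\fm(x,u):=(I-\cV)^{-1}\cS(x,u).
\]
So \eqref{state} has a unique solution in $S^2$, which is bounded and linear in $(x,u)$. The set $\VV_x=\fm(x,\cU_{ad})$ is an affine space with direction $\VV_0$. Moreover, for every $\ell\in\HH$,
\begin{align}
\hat J(u,v,\ell)&=\hat J(u,v,0)+2\ip{\ell}{\cS(x,u)-(I-\cV)v}_\HH,\label{L1}\\
J(u)&=\hat J(u,\fm(x,u),\ell).\label{L2}
\end{align}

(i) The cost $J$ is a continuous quadratic functional of $u$ whose quadratic part is at least $\delta\,\EE\int_0^T|u|^2dt$. It therefore has a unique minimizer on each nonempty closed affine subspace of $\cU_{ad}$. This gives $u^*$ and $u^*_v$. The latter is characterized by
\[
\fm(x,u)=v,\qquad \nabla J(u)\perp\ker\fm(0,\cdot).
\]
These conditions are linear in $(x,v,u)$. Hence $u_v^*$ and its state are linear on the vector space $\{(x,v):v\in\VV_x\}$. Any linear extension to $\RR^n\times\HH$ gives \eqref{ops}.

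(ii) Let $v\in\VV_x$ and $w\in\VV_0$, and let $e(v,w)$ be the left side of \eqref{normal} evaluated at $w$. Substituting \eqref{ops} into \eqref{cost} gives
\[
J(u^*_{v+\varepsilon w})=J(u^*_v)+2\varepsilon\,e(v,w)+\varepsilon^2\kappa(w),\qquad \kappa(w)\ge0,\quad\varepsilon\in\RR.
\]
So $v$ solves \eqref{normal} if and only if it minimizes $J(u^*_v)$ over $\VV_x$. Since $u^*_{v^*}=u^*$ is the only minimizer of $J$, this happens exactly when $v=v^*$.

(iii) Define
\begin{equation}\label{ell}
\ell^*=\tfrac12(I-\cV^*)^{-1}\nabla_v\hat J(u^*,v^*,0)\in\HH.
\end{equation}
By \eqref{L1}, $\nabla_v\hat J(u^*,v^*,\ell^*)=0$. The chain rule applied to \eqref{L2} then gives
\[
\nabla_u\hat J(u^*,v^*,\ell^*)=\nabla J(u^*)=0.
\]
As $\hat J$ is strictly convex in $u$, we conclude that $u^*=u_{v^*,\ell^*}$, and hence $X^*=X_{v^*,\ell^*}$. The mean of this pair is $v^*$, which is \eqref{mult}.

(iv) Let $\ell$ be any solution of \eqref{mult} for $v=v^*$. Then $\fm(x,u_{v^*,\ell})=v^*$, so \eqref{L2} gives
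\[
J(u_{v^*,\ell})=\hat J(u_{v^*,\ell},v^*,\ell)\le\hat J(u^*,v^*,\ell)=J(u^*).
\]
By uniqueness, $(X_{v^*,\ell},u_{v^*,\ell})=(X^*,u^*)$. Lemma \ref{llin} now gives the feedback formula and the equation for $X^*$.
\end{proof}

\end{document}
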